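# Tight limits on the advantage of gradient measurements near the optimum of a black-box variational problem

Claude

*Autonomous unpublished manuscript*

Harrow and Napp showed that, in a black-box model, measuring gradients can beat measuring energies near the optimum of a variational problem. We determine the largest possible advantage when the estimator normalizations are known and the algorithm stays within $O(\epsilon)$ of the true ground energy. Let $E$ be the total Pauli weight of the Hamiltonian, $F$ its frustration, and $\Gamma\gg\epsilon$ the least weight seen by a gradient measurement. One gradient measurement can be reproduced exactly from an average of $O(R)$ energy measurements, where $R=(E/\Gamma)(F/\epsilon+\sqrt{\Gamma/\epsilon})$, and on some problems a factor $\Omega(R)$ is unavoidable. At fixed $E/\Gamma$, the largest speedup therefore has exponent $2$ in general and exponent $3/2$ without frustration. The example attaining $3/2$ uses many-body terms on exponentially many qubits.

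*Introduction.—*A variational quantum algorithm looks for a low-energy state of a Hamiltonian $H=\sum_l\alpha_lP_l$, where $\alpha_l>0$ and the $P_l$ are signed Pauli strings. It can spend each shot on the energy of a trial state or on one component of the gradient. Harrow and Napp [1] proved that the choice matters. For a certain family of $n$-qubit Hamiltonians, $O(n^2/\epsilon)$ gradient measurements reach error $\epsilon$, while $\Omega(n^3/\epsilon^2)$ energy measurements are needed if the trial states stay near the optimum.

One family cannot show how large this effect can be, or what causes it. We answer both questions for algorithms that remain within $O(\epsilon)$ of the ground energy, assuming that the normalizations of the estimators reveal nothing about $H$.

Three energy scales enter. The first is the total weight $E=\sum_l\alpha_l$. The second is the weight $\Gamma$ of the terms in the light cone of a gradient measurement. The third is the *frustration* $F=E+\lambda_{\min}(H)$, which vanishes exactly when a ground state minimizes every term. For $\epsilon\ll\Gamma$, the largest factor that gradient measurements can save is, up to constants,

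$$R(\epsilon)=\frac E\Gamma\left(\frac F\epsilon+\sqrt{\frac\Gamma\epsilon}\right).\tag{1}$$

The family of [1] has $E,F=\Theta(n)$ and $\Gamma=\Theta(1)$. No family with these parameters can show an advantage above $O(n^2/\epsilon)$ in this setting. In particular, the factor $n/\epsilon$ proved in [1] has the best possible dependence on $\epsilon$.

The square root in (1) is invisible to a comparison of variances. A finite difference with step $\sqrt{\epsilon/\Gamma}$ stays near the optimum, and its second moment is $O((E/\Gamma)(1+F/\epsilon))$ times that of a gradient measurement. For $F=0$, this suggests that the advantage cannot grow as $\epsilon\to0$. We show that it can. A gradient measurement always gives a faint hint, whereas an unfrustrated energy measurement occasionally gives a clear one. Faint hints about many different unknowns can be worth much more than a few clear ones.

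These are worst-case statements. Several of our examples hide the location of the optimum in excited levels, and the frustration-free example attaining (1) has a number of qubits exponential in $\Gamma/\epsilon$, up to logarithms in the exponent. Some growth in size is necessary. For frustration-free families of bounded linear dimension with clustered optima, energy measurements converge at the rate $1/\epsilon$.

*Prior work.—*We know of no earlier tight bound on the advantage over all families in the model of [1]. Parameter-shift rules express a derivative through two energies [2,3], and they hold for arbitrarily small shifts [4]. Our simulation starts from this identity. Recent papers study the shot cost of particular gradient estimators [5] and of single-gate updates [6]. Classical separations between derivative and function-value queries appear in [7,8]. Noise that vanishes at the optimum has been exploited in pure-state learning [9].

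An unbiased estimate is not enough to simulate an arbitrary algorithm, since the distribution of each outcome must be reproduced. For this we use Bernoulli factories [10–12]. Our frustration-free example adapts the approximate index function of Ben-David and Blais [13], which builds on [14] and on the cheat-sheet idea of [15]. Ben-David and Blais also use random walks to convert between coin biases. The new steps in our example are an embedding into a Pauli Hamiltonian and a lower bound that survives the parity queries this embedding permits.

*Black-box model.—*We use the sampling oracle of [1]. The algorithm knows a family $\mathcal H$ containing $H$ and may choose any ansatz. An *energy query* at $|\psi\rangle$ returns $\pm E$ with mean $\langle\psi|H|\psi\rangle$.

A *gradient query* also specifies a Hermitian unitary $Q$, namely a Pauli term of a pulse generator conjugated by the later pulses. Its *weight* $\Gamma_Q$ is the sum of $\alpha_l$ over the terms whose support meets that of $Q$. It returns $\pm\Gamma_Q$ with mean

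$$g=\langle\psi|\tfrac i2[Q,H]|\psi\rangle .$$

We call $g/\Gamma_Q$ its *bias*. A query for a generator with several Pauli terms is a random choice among such queries. Zeroth-order algorithms make only energy queries, and first-order algorithms make both kinds.

**Throughout, the weights are known:** $E$ and every $\Gamma_Q$ are the same for all $H\in\mathcal H$. This holds in [1]. Without it, the magnitude of one answer could identify $H$. We take $\Gamma\le E$, and $F\le2E$ denotes an upper bound on the frustration over the family.

The *excess* of a state is $\langle\psi|H|\psi\rangle-\lambda_{\min}(H)$, and the state is *$\delta$-low* if its excess is at most $\delta$. The *error* of an algorithm is the expected excess of its output. Its *cost* is its expected number of queries. Both are maximized over $\mathcal H$.

Following [1], a *$\delta$-vicinity* algorithm queries only states that are $\delta$-low for *some* member of $\mathcal H$. We call an algorithm *$\delta$-confined* if, almost surely, every state it queries or outputs is $\delta$-low for the *true* Hamiltonian. Confined algorithms are vicinity algorithms, and the gradient descent of [1] is $90\epsilon$-confined.

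*Lower bounds.—*We first show that the factor (1) occurs. Numerical constants have not been optimized.

**Theorem 1** (Largest advantage). *There is a constant $c>0$ with the following property. Let $0<\epsilon\le c\Gamma$, $\Gamma\le E/4$ and $0\le F\le E/4$. Then there are a number $T$ and a family of Pauli Hamiltonians, of total weight $E$ and frustration at most $F$, such that:*

1. *a $100\epsilon$-confined algorithm reaches error $\epsilon$ with at most $T$ gradient queries, each of weight at least $\Gamma$;*
2. *every zeroth-order $300\epsilon$-vicinity algorithm with error at most $2\epsilon$ has cost at least $cR(\epsilon)T$.*

*If $F\ge8\sqrt{\Gamma\epsilon}$, the family is on two qubits and $T=\Theta(\Gamma/\epsilon)$. Otherwise it is frustration-free, $T=\Theta((\Gamma/\epsilon)\ln^2(\Gamma/\epsilon))$, and it is on $2^{O(T)}$ qubits.*

The proof is in Section II of the Supplemental Material. In the frustration-free case, the excited levels encode a string $x$ and a table. Every table cell whose address is slightly correlated with $x$ describes the ground state. One gradient query per bit of $x$ produces such an address. An energy query rarely depends on the instance at all, and when it does, it reveals one parity or tests one guess.

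The next theorem, proved in Section III, shows what happens when the rules change.

**Theorem 2** (Separations in other settings). *For small $\epsilon$, each statement below holds for some family on at most three qubits with $E/\Gamma=O(1)$. Upper bounds are for error $\epsilon$ and lower bounds for error $2\epsilon$. Vicinity and confinement refer to $\delta=300\epsilon$.*

*(a) With no restriction on states, $O(1/\epsilon)$ gradient queries suffice, while zeroth-order algorithms cost $\Omega(1/\epsilon^2)$.*

*(b) A confined zeroth-order algorithm costs $O(1/\epsilon)$, while vicinity algorithms making only gradient queries cost $\Omega(1/\epsilon^2)$.*

*(c) A confined algorithm measuring second derivatives costs $O(1)$, while first-order vicinity algorithms cost $\Omega(1/\epsilon)$.*

*(d) A first-order vicinity algorithm costs $O(\ln(1/\epsilon))$, while zeroth-order vicinity algorithms cost $\Omega(1/\epsilon)$.*

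Part (b) reverses the separation of [1]. Part (d) is an exponential separation under the definitions of [1], but its fast algorithm queries the optimum of the wrong Hamiltonian. This is why the limits below assume confinement.

*Upper bounds.—*We now show that Theorem 1 cannot be improved. The results in this section use only that each $P_l$ is a Hermitian unitary, so they also cover sums of projectors.

**Theorem 3** (Exact simulation). *Let $\mathcal A$ be a $\delta$-confined first-order algorithm making at most $T$ queries, whose gradient queries have weight at least $\Gamma\ge128\delta$. Then a $3\delta$-confined zeroth-order algorithm of cost $O(R(\delta)T)$ has exactly the same output distribution on every $H\in\mathcal H$.*

The simulation, given in Section IV, adds one small Pauli rotation to the circuits of $\mathcal A$. Gradient queries near the optimum are nearly unbiased, so an algorithm must make about $\Gamma/\delta$ of them to gain anything. This lets us eliminate the precision from the comparison.

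**Theorem 4** (Polynomial limits). *Let $\mathcal A$ be a $\delta$-confined first-order algorithm making at most $T$ queries, $T\ge2$, whose gradient queries have weight at least $\Gamma$.*

*(a) Suppose $\mathcal A$ has error at most $\epsilon$, where $\epsilon\le\delta\le\Gamma/128$, and put $L=\ln(2\delta/\epsilon)$. Then a $3\delta$-confined zeroth-order algorithm has error at most $2\epsilon$ and cost*

$$O\!\left(\frac{EF}{\Gamma^2}\,L\,T^2+\frac E\Gamma\sqrt L\;T^{3/2}\right).$$

*(b) For any $\delta\in(0,\infty]$, there is a zeroth-order algorithm making $O((E/\Gamma)^2T^2\ln T)$ queries that can be coupled to $\mathcal A$ as follows. With probability at least $0.99$, it gives the same output and queries only $257\delta$-low states.*

| Allowed states | Energy queries always sufficient | Sometimes necessary |
|---|---|---|
| Confined, $\delta=O(\epsilon)\ll\Gamma$ | $O(T^2)$ | $\Omega(T^2)$ |
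| The same, with $F=0$ | $O(T^{3/2})$ | $\Omega(T^{3/2}/\ln T)$ |
| Unrestricted | $O(T^2\ln T)$ | $\Omega(T^2)$ |
| Vicinity of some member | no polynomial bound | $2^{\Omega(T)}$ |

TABLE I. Cost of replacing a $T$-query first-order algorithm at fixed $E/\Gamma$. The upper bounds allow the error to double in the first two rows, and allow failure probability $0.01$ in the third.

Harrow and Napp leave open whether extra structure can let zeroth-order methods keep up. Absence of frustration is such a structure, as far as the dependence on $\epsilon$ at fixed size is concerned.

**Theorem 5** (Families of bounded dimension). *Suppose the operators $H+E$, for $H\in\mathcal H$, span a space of dimension $M$, and each member has a ground state that is $\delta$-low for all members. Then a $\delta$-confined zeroth-order algorithm reaches error $\epsilon$ with $\lceil8M^2E(F+\delta)/\epsilon^2\rceil$ queries.*

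For $F=0$ and $\delta=O(\epsilon)$, this is $O(M^2E/\epsilon)$, with no assumption of a gap or of convexity. The proof is a standard optimal-design argument. It applies to the Hamiltonians of [1] if the oracle samples their $n$ rotated single-qubit terms whole, and then gives $O(n^3/\epsilon)$. The $1/\epsilon^2$ in [1] thus arises from splitting each term into $X$ and $Z$.

*Conclusion.—*For confined algorithms with known weights at high precision, Eq. (1) is the exact order of the largest advantage of gradient measurements. Frustration accounts for the quadratic speedup, and removing it lowers the exponent only to $3/2$. By Theorem 2(c), second derivatives obey no polynomial limit of this kind. It remains open how many qubits the exponent $3/2$ requires, and whether local Hamiltonians of polynomial size can attain it.

---

[1] A. W. Harrow and J. C. Napp, Phys. Rev. Lett. **126**, 140502 (2021); arXiv:1901.05374.

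[2] J. Li, X. Yang, X. Peng, and C.-P. Sun, Phys. Rev. Lett. **118**, 150503 (2017).

[3] K. Mitarai, M. Negoro, M. Kitagawa, and K. Fujii, Phys. Rev. A **98**, 032309 (2018).

[4] A. Mari, T. R. Bromley, and N. Killoran, Phys. Rev. A **103**, 012405 (2021).

[5] B. Coyle, S. Raj, V. Umathe, E. A. Cherrat, and E. Kashefi, arXiv:2606.09734.

[6] *Optimal shot complexity for certifying gate updates in variational quantum machine learning*, arXiv:2612.41888.

[7] K. G. Jamieson, R. Nowak, and B. Recht, in *NeurIPS* (2012).

[8] O. Shamir, in *COLT* (2013).

[9] J. Lumbreras, M. Terekhov, and M. Tomamichel, arXiv:2406.18370.

[10] M. S. Keane and G. L. O'Brien, ACM Trans. Model. Comput. Simul. **4**, 213 (1994).

[11] Ş. Nacu and Y. Peres, Ann. Appl. Probab. **15**, 93 (2005).

[12] M. Huber, Combin. Probab. Comput. **25**, 577 (2016).

[13] S. Ben-David and E. Blais, in *FOCS* (2020); arXiv:2002.10809.

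[14] D. Gavinsky, T. Lee, M. Santha, and S. Sanyal, in *ICALP* (2019).

[15] S. Aaronson, S. Ben-David, and R. Kothari, in *STOC* (2016).

[16] J. Kiefer and J. Wolfowitz, Canad. J. Math. **12**, 363 (1960).

---

# Supplemental Material

A *sign* is a $\pm1$-valued random variable. We regard oracle answers as signs by dividing out their known magnitudes.

## I. Preliminaries

**Lemma 1.** *Let $|\psi\rangle$ be $\delta$-low, and let $f(t)$ be the energy of $e^{-itQ/2}|\psi\rangle$. Then*

$$f(t)-f(-t)=2g\sin t,\qquad g^2\le2\Gamma_Q\delta .$$

*The rotated state is $3\delta$-low for $|t|\le\sqrt{\delta/\Gamma_Q}$, and $(\delta+2\Gamma_Q)$-low for all $t$.*

*Proof.* Since $Q^2=I$, we have $f(t)=c_0+c_1\cos t+g\sin t$, which gives the identity. The terms that fail to commute with $Q$ have total weight at most $\Gamma_Q$, and $\frac i2[Q,\cdot]$ does not increase the operator norm. Hence $|f(t)-f(0)|\le2\Gamma_Q$ and $|f''|\le\Gamma_Q$. Therefore

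$$0\le f(t)-\lambda_{\min}(H)\le\delta+gt+\Gamma_Qt^2/2 .$$

Taking $t=-g/\Gamma_Q$ bounds $g$. For $|t|\le\sqrt{\delta/\Gamma_Q}$, the right side is then at most $(3/2+\sqrt2)\delta<3\delta$. ∎

**Lemma 2.** *Suppose that, for every state, the excesses under $H_+$ and $H_-$ sum to at least $8\epsilon$. Suppose also that every allowed query returns a sign whose means $b_\pm$ satisfy $(b_+-b_-)^2\le\kappa(1-b_-^2)$. Then error at most $2\epsilon$ requires cost at least $1/(2\kappa)$.*

*Proof.* Let $d$ be the total variation distance between the two output distributions. The two expected excesses sum to at least $8\epsilon(1-d)$, so $d\ge1/2$. By Pinsker's inequality, the transcripts have relative entropy at least $1/2$. Each query contributes at most its $\chi^2$ divergence, which is at most $\kappa$. The chain rule gives the claim. ∎

## II. Proof of Theorem 1

Throughout this section, $\epsilon/\Gamma$ is below a small absolute constant.

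### A. The case $F\ge8\sqrt{\Gamma\epsilon}$

Here $R(\epsilon)=\Theta(EF/(\Gamma\epsilon))$. Put $a=4\sqrt{\epsilon/\Gamma}\le1/2$ and $E'=E-\Gamma(1+a)-F/2$, so that $E'\ge E/2\ge2F$. Define

$$H_\pm=-\Gamma(Z_1\pm aX_1)-E'Z_2-\tfrac F2X_2 .$$

The first qubit contributes at most $\Gamma a\le F/2$ to the frustration. The second contributes $E'+F/2-\sqrt{E'^2+F^2/4}$, which lies in $[F/4,F/2]$. So the frustration lies in $[F/4,F]$. The spectrum is symmetric, and thus $\|H_\pm\|\le E-F/4$.

*First-order algorithm.* Put qubit 1 in $|0\rangle$ and qubit 2 in its ground state. The excess is at most $\Gamma a^2/2=8\epsilon$. The query $Q=Y_1$ has weight $\Gamma(1+a)$ and bias $\mp a/(1+a)$. A majority vote of $T=\Theta(\Gamma/\epsilon)$ answers identifies $H$ except with probability $1/32$. Output the corresponding ground state. The wrong one has excess at most $2\Gamma a^2=32\epsilon$, so the error is at most $\epsilon$.

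*Zeroth-order bound.* Write $x=\langle X_1\rangle$ and $z=\langle Z_1\rangle\le1-x^2/2$. The excess under $H_\pm$ is at least

$$\Gamma\big(\sqrt{1+a^2}-z\mp ax\big).$$

The two excesses therefore sum to at least $2\Gamma(\sqrt{1+a^2}-1)\ge8\epsilon$.

In the vicinity, $x^2/2-a|x|\le300\epsilon/\Gamma$, so $|x|=O(a)$. The two energies then differ by $2\Gamma a|x|=O(\epsilon)$. Also $1-b_-^2\ge F/(4E)$. Lemma 2 applies with $\kappa=O(\epsilon^2/(EF))$ and gives cost $\Omega(EF/\epsilon^2)=\Omega(R(\epsilon)T)$.

### B. The case $F<8\sqrt{\Gamma\epsilon}$

Here $R(\epsilon)=\Theta(E/\sqrt{\Gamma\epsilon})$. Put

$$t=\sqrt{\epsilon/\Gamma},\qquad\gamma=\tfrac17\sin t,\qquad m=\lceil\gamma^{-2}\ln^2(1/\gamma)\rceil,\qquad\ell=\lceil\log_2m\rceil .$$

An instance consists of $x\in\{0,1\}^m$, $y\in\{0,1\}^\ell$, and a table with one cell $w_z\in\{0,1\}^\ell$ for each $z\in\{0,1\}^m$. Call $z$ *good* if

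$$\sum_{i=1}^m(-1)^{x_i+z_i}\ge\gamma m/2 .$$

We require $w_z=y$ for all good $z$. Other cells are arbitrary. Let $s$ be the concatenation of $x$ and the table.

Take one pair of qubits for each bit of $s$, a register of $\ell$ qubits, and one further qubit labeled $0$. Let $|\Omega\rangle$ be the state with every pair in $(|00\rangle+|11\rangle)/\sqrt2$. Let $P_s$ act on pair $i$ as $XX$ if $s_i=1$ and as $ZZ$ if $s_i=0$. Define

$$H=-\Gamma P_s-\Gamma|\Omega\rangle\langle\Omega|-8\epsilon|y\rangle\langle y|-(E-2\Gamma-8\epsilon)Z_0 .\tag{2}$$

Each projector is the uniform average of its stabilizer group, so it has Pauli weight one. The total weight is therefore $E$, and the weight on each support is independent of the instance. The state $|\Omega\rangle|y\rangle|0\rangle$ has energy $-E$, so $H$ is frustration-free. The excess of any state is a sum of four nonnegative contributions, one from each part of (2).

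*First-order algorithm.* Apply $e^{-itZ/2}$ to one qubit of pair $i$ in $|\Omega\rangle|0^\ell\rangle|0\rangle$. Up to a constant, the energy is

$$-\Gamma s_i\cos t-\Gamma\cos^2(t/2),$$

and the excess is at most $9\epsilon$. The gradient query for this rotation has weight $7\Gamma/4$ and mean $\Gamma(s_i+\frac12)\sin t$, so its bias is $(4s_i+2)\gamma$. Mix it equally with a private sign of mean $-4\gamma$. The result has mean $(2s_i-1)\gamma$, so it guesses $s_i$ correctly with probability $(1+\gamma)/2$.

Guess each bit of $x$ once, and call the result $z$. By Hoeffding's inequality, $z$ is good except with probability $e^{-\gamma^2m/8}\le1/16$. Read each bit of $w_z$ by a majority of $\lceil2\gamma^{-2}\ln(16\ell)\rceil$ guesses. The resulting string $\hat y$ equals $y$ except with probability $1/8$. Output $|\Omega\rangle|\hat y\rangle|0\rangle$, whose excess is $0$ or $8\epsilon$. The error is at most $\epsilon$, and the number of queries is at most

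$$T=m+O(\gamma^{-2}\ell\ln\ell)=\Theta(m).$$

*Reduction to a classical problem.* All Pauli terms of (2) are diagonal in the Bell basis of the pairs and the computational basis of the other qubits. An energy query can therefore be answered as follows. Sample a basis state from the trial state, and independently sample one of the four parts of (2) according to its weight. The answer depends on the instance in only two events.

- The first part is sampled and the Bell state is not $|\Omega\rangle$. In the vicinity, the second part of (2) limits the probability of such a Bell state to $300\epsilon/\Gamma$. The event thus has probability at most $300\epsilon/E$. The eigenvalue of $P_s$ is determined by the parity of a known subset of the bits of $s$.
- The third part is sampled, which has probability $8\epsilon/E$. The answer is $-E$ if the sampled register value equals $y$, and is uniformly random otherwise.

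Call a parity of $s$, or a test of one guess for $y$, a *question*. An algorithm of cost $T_0$ yields a classical procedure asking at most $308\epsilon T_0/E$ questions on average. If its error is at most $2\epsilon$, sampling the register of its output gives $y$ with probability at least $3/4$.

Let $k=\lfloor\gamma m/4\rfloor$, and suppose $308\epsilon T_0/E\le k/4$. By Markov's inequality, stopping after $k$ questions leaves success probability at least $1/2$ on every instance. We show that this is impossible.

*The classical lower bound.* Choose $x$, $y$ and all cells that are not good independently and uniformly. We may assume that the procedure is deterministic.

Adding earlier parity questions to a new one does not change what it reveals. By Gaussian elimination, we may therefore assume that each parity question is of one of two types. Either it involves only $x$, or it involves a designated table bit, its *pivot*, and no pivot of an earlier question.

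Consider an ideal experiment in which questions involving only $x$ are answered truthfully, questions with a pivot get fair random answers, and all guesses for $y$ are rejected. Fix $x$, $y$ and an ideal transcript with $r$ pivots. Suppose that no pivot lies in a good cell and no guess equals $y$.

In the real experiment, the $r$ pivot bits are then independent and uniform, even given the rest of the table. The $r$ questions form an invertible triangular system in these bits, so they receive the prescribed answers with probability $2^{-r}$. The transcript thus has the same probability in both experiments. It follows that the real success probability is at most the ideal probability that a pivot lies in a good cell, or that a guess or the output equals $y$.

In the ideal experiment, $y$ is independent of the transcript. Given the transcript, $x$ is uniform on an affine subspace of codimension at most $k$, so some $m-k$ of its coordinates are independent and uniform. The other $k$ coordinates contribute at most $\gamma m/4$ to the correlation with any fixed $z$. By Hoeffding's inequality, each pivot cell is good with probability at most $e^{-\gamma^2m/32}$. The success probability is therefore at most

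$$k\,e^{-\gamma^2m/32}+(k+1)2^{-\ell}.$$

This tends to zero with $\gamma$, because $k=O(\gamma^{-1}\ln^2(1/\gamma))$, $\gamma^2m\ge\ln^2(1/\gamma)$ and $2^\ell\ge m$. We conclude that

$$T_0=\Omega(\gamma mE/\epsilon)=\Omega(R(\epsilon)T).\qquad∎$$

## III. Proof of Theorem 2

Put $a=4\epsilon$ and define

$$B_\pm=-(1-a)Z_1Z_2\mp aX_1X_2,\qquad G_\pm=-2Z_1\pm(1-a-Z_1)X_2 .$$

The ground energies are $-1$ and $-2-a$, respectively. In each pair, the excesses of any state sum to at least $2a=8\epsilon$, as Lemma 2 requires. The ground state of one member has excess $8\epsilon$ for the other, so it suffices to identify the member with probability $7/8$. Let $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$.

(a) Use $B_\pm-X_3-Z_3$. At $e^{-i\pi Y_1/4}|\Phi\rangle|0\rangle$, the query $Q=Y_1$ has weight $1$ and bias $1$ or $1-2a$. So $\lceil3/a\rceil$ queries suffice. Every energy query has $|b_\pm|\le(1+\sqrt2)/3$ and $|b_+-b_-|\le2a/3$. Apply Lemma 2.

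(b) Use $B_\pm$. An energy query at $|\Phi\rangle$ returns $+1$ with probability $0$ or $a$, so $\lceil3/a\rceil$ queries suffice. Every nontrivial gradient query has weight $1$, and its two biases differ by at most $2a$. Vicinity states are $308\epsilon$-low for both members, so the biases are $O(\sqrt\epsilon)$ by Lemma 1. Apply Lemma 2.

(c) Use $G_\pm$. A second-derivative query for $Q$ returns $\pm\Gamma_Q$ with mean $f''(0)$, where $f$ is as in Lemma 1. At $|0\rangle|+\rangle$ with $Q=Y_1$, it has weight $3$ and mean $2\pm1$. Six queries suffice.

A vicinity state has probability at most $150\epsilon$ of $Z_1=-1$. Its two energies are thus both $-2+O(\epsilon)$, while $E=4-a$. Nontrivial gradient queries have weight at least $2-a$, and so have biases $O(\sqrt\epsilon)$. Lemma 2 applies with $\kappa=O(\epsilon)$.

(d) Add to $G_\pm$ the member $G_0=2Z_1+(1-a-Z_1)Z_2$. It has the same weights, ground state $|11\rangle$, and gap $4-2a$. At $|11\rangle$, the query $Q=Y_2$ has bias $\mp1$ under $G_\pm$ and bias $0$ under $G_0$. So $O(\ln(1/\epsilon))$ queries identify the member except with probability $\epsilon/8$. This suffices because no excess is above $8$.

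The states added to the vicinity are within $O(\sqrt\epsilon)$ of $|11\rangle$, up to a phase, and have $\langle G_\pm\rangle=2+O(\sqrt\epsilon)$. Lemma 2 still applies to energy queries on $G_\pm$ with $\kappa=O(\epsilon)$. ∎

## IV. Proof of Theorem 3

We use Huber's linear Bernoulli factory [12]. Let $C>1$ and $\eta\in(0,1)$ be known, and let a coin have unknown success probability $p\le(1-\eta)/C$. The factory produces a coin of success probability exactly $Cp$ from at most $9.5C/\eta$ flips on average. For $C\le1$, one flip suffices.

We also use the gambler's ruin formulas. Sum independent signs of mean $u$ until the total reaches $\pm N$. The final sign has mean

$$y=\tanh(N\operatorname{artanh}u),\qquad|y|\le N|u|,\tag{3}$$

and the expected duration is at most $\min(N^2,N/|u|)$.

**Lemma 3.** *Let $V\in\{0,\pm1\}$ have unknown distribution. Suppose $A>0$ and $0<\nu\le2$ are known, with $\mathbb EV^2\le\nu$ and $|A\,\mathbb EV|\le1/8$. Then a sign of mean exactly $A\,\mathbb EV$ can be produced from $O(A+\nu A^2)$ samples of $V$ on average.*

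*Proof.* Expected costs of nested procedures multiply, by Wald's identity.

*Step 1: remove the zeros.* Let $p=\mathbb EV^2$. Produce a coin of success probability $p/(2\nu)\le1/2$ at cost $O(1/\nu)$. On success, sample $V$ until it is nonzero and output it. Otherwise output a fair sign. The output has mean $u=\mathbb EV/(2\nu)$, and the total expected cost is $O(1/\nu)$.

It remains to multiply this mean by $B=2\nu A$. If $B\le1$, run Step 1 with probability $B$ and otherwise output a fair sign. This costs $O(A)$. From now on assume $B>1$.

*Step 2: amplify.* Run the walk (3) with $N=\lceil B\rceil$. This costs $O(B^2/\nu)=O(\nu A^2)$ and gives a sign of mean $y$, where $|y|\le2B|u|\le1/4$.

From $O(1)$ such signs we can make one of mean $2y$. Indeed, $q=(1+y)/2$ lies in $[3/8,5/8]$, and

$$\tfrac12(1+2y)=1-\tfrac32\big(1-\tfrac43q\big).$$

The right side takes two linear factories, each with $\eta\ge1/6$.

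*Step 3: undo the nonlinearity.* Inverting (3) gives

$$Nu=N\tanh\big(N^{-1}\operatorname{artanh}y\big)=\sum_{j\ge1}c_jy^j .$$

The numbers $|c_j|$ are bounded by the Taylor coefficients of $\tan(\operatorname{artanh}y)$, for every $N\ge1$. Evaluating this function and its derivative at $1/2$ gives

$$\sum_j|c_j|2^{-j}<1,\qquad\sum_jj|c_j|2^{-j}<1 .$$

With probability $|c_j|2^{-j}$, output $\operatorname{sgn}(c_j)$ times a product of $j$ independent signs of mean $2y$. With the remaining probability, output a fair sign. This has mean $Nu$ and uses fewer than one sign of mean $2y$ on average. Finally, keep the result with probability $B/N$ and otherwise replace it by a fair sign. ∎

To prove Theorem 3, consider a gradient query $(\psi,Q)$ of $\mathcal A$, and set $t=\sqrt{\delta/\Gamma_Q}$. Draw a fair sign $\sigma$ and make an energy query at $e^{-i\sigma tQ/2}|\psi\rangle$. Put $V=\sigma$ if the answer is $+E$, and $V=0$ otherwise.

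By Lemma 1, the queried state is $3\delta$-low. A state of energy $f$ gives $+E$ with probability $(E+f)/(2E)$, so

$$\mathbb EV=\frac{g\sin t}{2E},\qquad\mathbb EV^2\le\nu:=\frac{F+3\delta}{2E}.\tag{4}$$

Take $A=2E/(\Gamma_Q\sin t)$. Then $A\,\mathbb EV=g/\Gamma_Q$, whose magnitude is at most $\sqrt{2\delta/\Gamma_Q}\le1/8$. Lemma 3 reproduces the answer exactly, at expected cost

$$O\!\left(\frac E{\sqrt{\Gamma_Q\delta}}+\frac{E(F+\delta)}{\Gamma_Q\delta}\right)=O(R(\delta)).$$

Do this for each gradient query, and pass energy queries through unchanged. ∎

## V. Proofs of Theorems 4 and 5

*Proof of Theorem 4(a).* If $T\ge\Gamma/(64L\delta)$, substitute $1/\delta\le64LT/\Gamma$ in Theorem 3.

Otherwise, run $\mathcal A$ with each gradient answer replaced by a fair sign $\sigma_j$. This uses at most $T$ energy queries. The true biases satisfy $b_j^2\le2\delta/\Gamma$, so both answers are always possible in the true run, and the modified run is still confined. The log-likelihood ratio of the true run to the modified one is

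$$\sum_j\ln(1+\sigma_jb_j)\ge\sum_j\sigma_jb_j-\sum_jb_j^2,\qquad\sum_jb_j^2\le\frac{2T\delta}\Gamma<\frac1{32L}.$$

By Azuma's inequality, the modified run has $\sum_j\sigma_jb_j\ge-1/4$ except with probability $e^{-L}=\epsilon/(2\delta)$. On that event the likelihood ratio is at least $2/3$, since $L\ge\ln2$. The output is always $\delta$-low, so the error is at most $\frac32\epsilon+\frac12\epsilon$. ∎

*Proof of Theorem 4(b).* Fix a large constant $C$, and sort the gradient queries by weight.

If $\Gamma_Q\ge C\delta T$, answer with a fair sign. As above, this preserves confinement. The total relative entropy is at most $2/C$, so the transcript changes by at most $C^{-1/2}$ in total variation.

If $128\delta\le\Gamma_Q<C\delta T$, use the exact simulation. It costs $O(E^2/(\Gamma_Q\delta))=O((E/\Gamma)^2T)$.

If $\Gamma_Q<128\delta$, define $V$ as in (4) with $t=\pi/2$. The queried states are $257\delta$-low. Write $b=g/\Gamma_Q$. Lemma 3, with $\nu=1$ and $A=E/(4\Gamma_Q)$, gives signs of mean $b/8$ at cost $O((E/\Gamma)^2)$ each. Draw $U$ uniformly from $[-1,1]$, and mix these signs equally with private ones of mean $-U/8$ to obtain mean $(b-U)/16$. Run the walk (3) with $N=\lceil CT\rceil$ and return its final sign.

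The sign of $b-U$ has mean exactly $b$. The walk disagrees with it with probability at most $\mathbb E_U\,e^{-N|b-U|/8}\le8/N$. Its expected duration is at most

$$\mathbb E_U\min\big(N^2,\,16N/|b-U|\big)=O(N\ln N).$$

For large $C$, the whole simulation can thus be coupled to $\mathcal A$ with disagreement probability at most $0.005$. Its expected cost up to the first disagreement is $O((E/\Gamma)^2T^2\ln T)$. Stopping at $200$ times this bound adds failure probability at most $0.005$. ∎

*Proof of Theorem 5.* Let $\mathcal V$ be the compact set of states that are $\delta$-low for all members. In a basis of the span of the operators $H+E$, write $\langle\psi|H+E|\psi\rangle=h\cdot v_\psi$. Restrict to the span of $\{v_\psi:\psi\in\mathcal V\}$, which has dimension at most $M$. The Kiefer–Wolfowitz theorem [16] gives a distribution on $\mathcal V$ such that $S=\mathbb E\,v_\psi v_\psi^\top$ satisfies $v_\psi^\top S^{-1}v_\psi\le M$ for all $\psi\in\mathcal V$.

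Draw $\psi$ from this distribution, make an energy query, and add $E$ to the answer. The result $r\in\{0,2E\}$ satisfies $\mathbb E[r^2\mid\psi]\le2E(F+\delta)$. Let $\hat h$ be the average of $T$ independent copies of $S^{-1}v_\psi r$. It is unbiased for $h$, and

$$\mathbb E\,(\hat h-h)^\top S(\hat h-h)\le2ME(F+\delta)/T .$$

By Cauchy–Schwarz,

$$\mathbb E\sup_{\psi\in\mathcal V}|(\hat h-h)\cdot v_\psi|\le M\sqrt{2E(F+\delta)/T}.$$

Output a minimizer of $\hat h\cdot v_\psi$ over $\mathcal V$. Since $\mathcal V$ contains a true ground state, the error is at most twice this bound, which is at most $\epsilon$ for the stated $T$. ∎
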